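# A short proof of the kernel-based error bounds for bilinear Koopman surrogate models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the deterministic error bound of Strässer, Schaller, Berberich, Worthmann, and Allgöwer for bilinear Koopman surrogates built from Wendland kernels. As in their work, the system is control-affine and sufficiently smooth, and the fill distance is small. The proof uses neither Koopman invariance of the native space nor an imported interpolation or perturbation bound. With matrices measured in the Frobenius norm, the constants left unspecified in the bound are independent of the data. They depend on the system only through a bound on the sampling period times the size of the vector fields. Two examples show that the dependence on the system cannot be dropped and that, in general, data-independent constants are impossible for the spectral norm.

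## I. INTRODUCTION

The Koopman operator [1] describes a nonlinear system by the linear evolution of its observables, and extended dynamic mode decomposition (EDMD) [2] estimates it from data. Certifying a controller designed on such an estimate calls for a pointwise error bound that vanishes at the equilibrium, see the surveys [3], [4]. For kernel EDMD (kEDMD), Köhne et al. [5] obtained pointwise bounds by showing that the Koopman operator preserves the native spaces of Wendland kernels. Bold et al. [6] added proportional bounds and control inputs. On this basis, Strässer et al. [7, Theorem 5] bounded the full error of a *bilinear* surrogate.

Their proof is the only one known to us. It expands the lifted dynamics to second order in the sampling period and estimates the result term by term. For the projection error, it invokes [6, Theorem 3.7], which builds on Koopman invariance and whose proof has to be modified using [8, Theorem 11.17]. For the effect of the regression error, it refers to the techniques of [6, Theorem 4.3].

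In this paper, we prove the theorem without these results. Beyond basic Hilbert space facts, we take only the Fourier description of the native space and the Sobolev embedding from the literature. Three observations shorten the argument.

1. The bilinearization error is a first-order Taylor remainder in *space* and is bounded in one line.
2. A kernel feature composed with an Euler step need not be placed in the native space. Its linearization about a *translation* is accurate enough and involves only products. This removes Koopman invariance.
3. The *squares* of the Lagrange functions also interpolate. Hence, the same product estimate controls the effect of the regression error.

We measure matrices in the Frobenius norm and make the smoothness assumption of [7] explicit. The resulting constants are independent of the data but not entirely of the system. Section IV shows that, in general, neither the norm nor this dependence can simply be dispensed with.

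The splitting into bilinearization, interpolation, and regression errors is that of [7], and linearizing observables is the idea behind generator methods such as [9]. The product estimate (Lemma 3) is known, see [10, Theorem 2.3]. So is the interpolation estimate in Lemma 4(i), see [8, Theorem 11.17] and [6]; our argument for it is a variant of the norming-set technique [11]. Both take only a few lines, and we prove them in full.

## II. PRELIMINARIES

This section fixes the system and the data (Section II-A), the function space (Section II-B), and the interpolation operator (Section II-C).

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The matrix norm is not specified in [7], but the proof there uses the Frobenius identity $\sum_i\|g_{ci}\|^2=\|G_c\|^2$. The spectral norm $\|\cdot\|_2$ is treated in Remark 6. Unless stated otherwise, $a\lesssim b$ means $a\le Cb$ with $C$ depending only on the sets $\mathbb X,\mathbb U$ and the degree $s$ introduced below. Further, $[a:b]=[a,b]\cap\mathbb Z$.

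### A. Problem setting

Let $\mathbb X\subset\mathbb R^n$ and $\mathbb U\subset\mathbb R^m$ be compact convex neighborhoods of the origin, and let

$$\dot x=f_c(x)+G_c(x)u,\qquad G_c=[g_{c1}\ \cdots\ g_{cm}],\qquad f_c(0)=0. \tag{1}$$

For an initial state $x\in\mathbb X$ and a constant input $u\in\mathbb U$, let $x^+$ be the state at time $\Delta t>0$. As is implicit in [7], these solutions exist on $[0,\Delta t]$, and the Lipschitz constants $L_f,L_G$ of $f_c,G_c$ are valid on a set containing them. Let $\bar G>0$ bound $\|G_c\|$ on $\mathbb X$.

The nodes $\mathcal X=\{x_1,\dots,x_d\}\subset\mathbb X$ are distinct, with $x_1=0$ and fill distance $h_{\mathcal X}=\max_{x\in\mathbb X}\min_j\|x-x_j\|$. At each node $x_j$, the successors $x_{jl}^+$ under inputs $u_{jl}\in\mathbb U$, $l\in[1:d_j]$, are recorded.

**Assumption 1.** We have $h_{\mathcal X}<1/2$, and each of the following matrices has rank $m+1$:

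$$\bar U_j=\begin{bmatrix}1&\cdots&1\\u_{j1}&\cdots&u_{jd_j}\end{bmatrix},\qquad j\in[1:d].$$

### B. Reproducing kernel Hilbert space

Let $\Theta=\Theta_{n,s}$ be the Wendland function of smoothness degree $s\in\mathbb N$, $s\ge1$, normalized by $\Theta(0)=1$. Put $\mathsf k(x,y)=\Theta(x-y)$ and $\phi_x=\mathsf k(x,\cdot)$. Let $\mathcal Fg(\xi)=\int g(x)e^{-2\pi\mathrm i x^\top\xi}\,dx$ and $\omega=\mathcal F\Theta$. By [8, Theorems 10.12 and 10.35], the native space $\mathcal N_s$ of $\mathsf k$ is described by

$$\|g\|_{\mathcal N_s}^2=\int_{\mathbb R^n}\frac{|\mathcal Fg|^2}{\omega},\qquad 1\lesssim(1+\|\xi\|)^{n+2s+1}\,\omega(\xi)\lesssim1. \tag{2}$$

Thus, the norm is translation invariant and $\mathcal N_s=H^{n/2+s+1/2}(\mathbb R^n)$. The Sobolev embedding into Hölder spaces gives

$$\|g\|_{C^{s,1/2}(\mathbb R^n)}\lesssim\|g\|_{\mathcal N_s}. \tag{3}$$

In particular, $g$ has Lipschitz constant $\lesssim\|g\|_{\mathcal N_s}$.

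Since $\int\|\xi\|^2\omega<\infty$, we have $\Theta\in C^2$ and $\partial_l\Theta\in\mathcal N_s$. As in [7], $D_\phi$ denotes a bound on the Hessians of the features $\phi_{x_j}$ on $\mathbb X$. Fourier inversion, $\omega>0$, and $\Theta=\phi_{x_1}$ yield

$$|z^\top\nabla^2\Theta(y)z|\le|z^\top\nabla^2\Theta(0)z|\le D_\phi\|z\|^2\quad\text{for all }y,z\in\mathbb R^n. \tag{4}$$

**Assumption 2.** On $\mathbb X$, each entry of $f_c$ and $G_c$ agrees with an element of $\mathcal N_s$.

This specifies the requirement "sufficiently smooth" in [7]. It holds if $f_c,G_c$ have $\lceil(n+1)/2+s\rceil$ continuous derivatives near $\mathbb X$, which is the order used in the kEDMD bound of [5], cf. [12, Theorem 1]. We denote by $N$ the maximum of $L_f$, $L_G$, and the native norms of these elements.

**Lemma 3.** *For finitely many $a_j,b_j\in\mathcal N_s$,*

$$\Big\|\sum\nolimits_ja_jb_j\Big\|_{\mathcal N_s}^2\lesssim\sum\nolimits_{j,l}\langle a_j,a_l\rangle_{\mathcal N_s}\langle b_j,b_l\rangle_{\mathcal N_s}.$$

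*Proof.* One of $\eta$ and $\xi-\eta$ has norm at least $\|\xi\|/2$. Hence, (2) gives $\omega(\eta)\omega(\xi-\eta)\lesssim\omega(\xi)\big(\omega(\eta)+\omega(\xi-\eta)\big)$, and so $\omega*\omega\lesssim\omega$. Let $F(\zeta,\eta)=\sum_j\mathcal Fa_j(\zeta)\,\mathcal Fb_j(\eta)$. The Fourier transform of $\sum_ja_jb_j$ is $\int F(\xi-\eta,\eta)\,d\eta$, and by Cauchy–Schwarz,

$$\frac1{\omega(\xi)}\Big|\int F(\xi-\eta,\eta)\,d\eta\Big|^2\lesssim\int\frac{|F(\xi-\eta,\eta)|^2}{\omega(\xi-\eta)\,\omega(\eta)}\,d\eta .$$

Integrating over $\xi$ and expanding $|F|^2$ gives the claim. ∎

### C. Kernel interpolation

Let $K_{\mathcal X}=(\mathsf k(x_j,x_l))_{j,l}$ and $\Phi=[\phi_{x_1}\ \cdots\ \phi_{x_d}]^\top$. The entries $\ell_j$ of $K_{\mathcal X}^{-1}\Phi$ are the Lagrange functions. They satisfy $\ell_j(x_l)=\delta_{jl}$ and $\langle\ell_j,\ell_l\rangle_{\mathcal N_s}=(K_{\mathcal X}^{-1})_{jl}$.

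The interpolant of $e\in\mathbb R^d$ is $\mathcal Ie=\sum_je_j\ell_j$, and a function is interpolated through its values on $\mathcal X$. On $\mathcal N_s$, the operator $\mathcal I$ is the orthogonal projection onto the span of the $\phi_{x_j}$. As in [12, Theorem 2], we use the quantity

$$\Lambda=\max_{\|e\|_\infty\le1}\|\mathcal Ie\|_{\mathcal N_s}=\max_{\|e\|_\infty\le1}\big(e^\top K_{\mathcal X}^{-1}e\big)^{1/2}.$$

**Lemma 4.** *There is $h_0>0$, depending only on $\mathbb X$ and $s$, such that for all $x\in\mathbb X$, $w\in\mathcal N_s$, and $e\in\mathbb R^d$:*

*(i) if $h_{\mathcal X}\le h_0$, then $|w(x)-\mathcal Iw(x)|\lesssim h_{\mathcal X}^{s-1/2}\|w\|_{\mathcal N_s}\|x\|$;*

*(ii) $|\mathcal Ie(x)-e_1|\lesssim\Lambda\|e\|_\infty\|x\|$, and $\Lambda\lesssim\|K_{\mathcal X}^{-1}\|$.*

*Proof.* (i) Polynomials of degree at most $s$ form a finite-dimensional space. Hence, they satisfy $\max_{\mathbb X}\|\nabla p\|\le\kappa\max_{\mathbb X}|p|$ for some $\kappa>0$. Set $h_0=1/(2\kappa)$ and $t=2\kappa h_{\mathcal X}\le1$.

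Let $\|w\|_{\mathcal N_s}=1$. Then $g=w-\mathcal Iw$ has norm at most one and vanishes on $\mathcal X$. Let $M=\max_{\mathbb X}\|\nabla g\|$ be attained at $z$. By convexity, $|g|\le Mh_{\mathcal X}$ on $\mathbb X$ and $|g(x)|\le M\|x\|$.

Let $p$ be the Taylor polynomial of degree $s$ at $z$ of $y\mapsto g(z+t(y-z))$. For $y\in\mathbb X$, the point $z+t(y-z)$ lies in $\mathbb X$, so (3) gives $|p(y)|\le Mh_{\mathcal X}+Ct^{s+1/2}$ with $C\lesssim1$. Therefore,

$$tM=\|\nabla p(z)\|\le\tfrac12tM+\kappa Ct^{s+1/2},$$

and $M\lesssim h_{\mathcal X}^{s-1/2}$.

(ii) The first claim follows from (3) and $\mathcal Ie(0)=e_1$. For the second, note that $\sum_je_j\ell_j^2$ takes the values $e$ on $\mathcal X$, so its projection is $\mathcal Ie$. By Lemma 3,

$$\|\mathcal Ie\|_{\mathcal N_s}^2\le\Big\|\sum\nolimits_je_j\ell_j^2\Big\|_{\mathcal N_s}^2\lesssim\sum\nolimits_{j,l}e_je_l(K_{\mathcal X}^{-1})_{jl}^2\le\|e\|_\infty^2\|K_{\mathcal X}^{-1}\|^2.\qquad∎$$

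## III. DETERMINISTIC ERROR BOUNDS FOR THE BILINEAR KEDMD SURROGATE

Section III-A recalls the surrogate of [7], and Section III-B states the error bound.

### A. Data-driven surrogate model

Put $v_0=f_c$ and $v_i=f_c+g_{ci}$ for $i\in[1:m]$. The Euler maps are $\tilde g_i(x)=x+\Delta t\,v_i(x)$, $i\in[0:m]$. Their values at the nodes are estimated from the least-squares solutions

$$\hat H_j=[x_{j1}^+\ \cdots\ x_{jd_j}^+]\,\bar U_j^\dagger,$$

where the first column of $\hat H_1$ is reset to zero. The estimate $\hat g_0(x_j)$ is the first column of $\hat H_j$. For $i\ge1$, the estimate $\hat g_i(x_j)$ is the sum of columns $1$ and $i+1$.

Let $K_i$ be the matrix with rows $\Phi(\hat g_i(x_j))^\top$, $j\in[1:d]$. The surrogate consists of the lifting $\Psi=\Phi-\Phi(0)$ and the matrices

$$A=K_0^\top K_{\mathcal X}^{-1},\qquad B_i=(K_i-K_0)^\top K_{\mathcal X}^{-1}\ \ (i\ge1),\qquad B_0=[B_1\Phi(0)\ \cdots\ B_m\Phi(0)].$$

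Its residual $r$ is defined by

$$\Psi(x^+)=A\Psi(x)+B_0u+\sum\nolimits_{i=1}^mu_iB_i\Psi(x)+r(x,u).$$

Since $A\Phi(0)=\Phi(\hat g_0(0))=\Phi(0)$, the shift by $\Phi(0)$ cancels. With $u_0=1-\sum_{i=1}^mu_i$, the $k$-th entry of the residual is therefore

$$r_k(x,u)=\phi_{x_k}(x^+)-\sum\nolimits_{i=0}^mu_i\,\mathcal I[\phi_{x_k}\circ\hat g_i](x). \tag{5}$$

### B. Error bounds

Following [7], let $\bar x=\max_{\mathbb X}\|x\|$, $\bar u=\max_{\mathbb U}\|u\|$, $\tilde u=\max_{\mathbb U}|u_0|$, $\|\Phi\|_{\mathcal N_s}^2=\sum_j\|\phi_{x_j}\|_{\mathcal N_s}^2$, and

$$C_3=\tfrac12(L_f\bar x+\bar G\bar u)(L_f+L_G\bar u)\max_{j\in[1:d]}\frac{\sqrt{d_j}}{\sigma_{\min}(\bar U_j)}.$$

The following is [7, Theorem 5], in the version whose $C_2$-terms carry the factor $\sqrt d$, with the dependence of the constants made explicit.

**Theorem 5.** *Let Assumptions 1 and 2 hold, and let $R\ge\Delta t\,N$. There are $h_0>0$, depending only on $\mathbb X,s$, and $C_1,C_2>0$, depending only on $\mathbb X,\mathbb U,s,R$, such that $h_{\mathcal X}\le h_0$ implies*

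$$\|r(x,u)\|\le c_x\|x\|+c_u\|u\|+c_{xx}\|x\|^2+c_{xu}\|x\|\|u\|+c_{uu}\|u\|^2 \tag{6}$$

*on $\mathbb X\times\mathbb U$, where matrix norms are Frobenius norms and*

$$\begin{aligned}
c_x&=\tilde u\big(C_1h_{\mathcal X}^{s-1/2}\|\Phi\|_{\mathcal N_s}+\sqrt d\,\Delta t^2C_2C_3\|K_{\mathcal X}^{-1}\|\big),\\
c_u&=\Delta t^2\big(\sqrt{md}\,C_2C_3\|K_{\mathcal X}^{-1}\|+\sqrt d\,\tfrac{D_\phi}2\bar G^2\big),\\
c_{xu}&=\sqrt m\,C_1h_{\mathcal X}^{s-1/2}\|\Phi\|_{\mathcal N_s}+2\sqrt d\,\Delta t^2D_\phi L_f\bar G,\\
c_{xx}&=\sqrt d\,\Delta t^2\tfrac{D_\phi}2L_f^2\big(1+\tilde u+\max\nolimits_{\mathbb U}\|u\|_1\big),\\
c_{uu}&=\sqrt d\,\Delta t^2\tfrac{D_\phi}2\bar G^2.
\end{aligned}$$

*Proof.* See Appendix A. ∎

Since $R$ is arbitrary, the sampling period is not restricted. The proof in fact gives the sharper estimate

$$\frac{\|r(x,u)\|}{\sqrt d}\le Ch_{\mathcal X}^{s-1/2}\|x\|+C\Delta t^2C_3\big(\Lambda\|x\|+\|u\|\big)+\tfrac{D_\phi}2\Delta t^2\bar G^2\big(\|u\|+\|u\|^2\big), \tag{7}$$

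with $C$ depending only on $\mathbb X,\mathbb U,s,R$. In particular, (6) remains true with $c_{xx}=c_{xu}=0$.

A comment following the theorem in [7] says that $C_1,C_2,h_0$ depend on the domain alone. For $\Delta t\le1/N$, Theorem 5 with $R=1$ confirms that the domains and the kernel determine them. Without such a restriction, the comment is not correct, see Section IV-A.

**Remark 6.** Suppose that $\|K_{\mathcal X}^{-1}\|$ is replaced by $\|K_{\mathcal X}^{-1}\|_2$ in $c_x$ and $c_u$. If $C_2$ may depend on $d$, then (6) persists by equivalence of norms.

If $n\le2s+1$, which includes all $n\le3$, then (6) persists with data-independent constants. To see this, let $Q=\binom{n+s}{s}+1$ and $d\ge Q$. By the pigeonhole principle, some $Q$ nodes lie in a cube of side $\lesssim d^{-1/n}$. Choose a unit vector $\alpha$ supported on these nodes with $\sum_j\alpha_jp(x_j)=0$ for all polynomials $p$ of degree at most $s$. Taylor's theorem and (3) give

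$$\alpha^\top K_{\mathcal X}\alpha=\sup_{\|g\|_{\mathcal N_s}\le1}\Big|\sum\nolimits_j\alpha_jg(x_j)\Big|^2\lesssim d^{-(2s+1)/n}\le d^{-1}.$$

Thus, $d\lesssim\|K_{\mathcal X}^{-1}\|_2$. This also holds for $d<Q$, as $\|K_{\mathcal X}^{-1}\|_2\ge1$. Hence, $\Lambda\le(d\|K_{\mathcal X}^{-1}\|_2)^{1/2}\lesssim\|K_{\mathcal X}^{-1}\|_2$, and (7) applies.

For $n=9$ and $s=1$, data-independent constants do not exist in general, see Section IV-B. We do not determine the smallest dimension in which this happens.

## IV. EXAMPLES

The two examples below rule out stronger readings of Theorem 5. They play no role in its proof.

### A. Dependence on the system

Let $f_c(x)=\lambda x$ and $G_c=0$, with $L_f=\lambda$ and $L_G=\bar G=1$. Fix $\Delta t$, the nodes, the inputs, and $z\in\mathbb X\setminus\{0\}$. For $x=e^{-\lambda\Delta t}z$, we have $x^+=z$. As $\lambda\to\infty$, the matrix $A$ stays bounded because $|\mathsf k|\le1$. Hence, $r(x,0)\to\Psi(z)$, whose first entry is $\Theta(z)-1\ne0$. For fixed $C_1,C_2$, however, the right-hand side of (6) is $O(\lambda^2e^{-\lambda\Delta t})$. So no choice of $C_1,C_2,h_0$ serves all systems.

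### B. The spectral norm

Let $s=1$, $\mathbb X=[-1,1]^9$, $\mathbb U=[-1,1]$, $\dot x=ux$, $\Delta t=1$, and $c=\cosh1$. Then $\mathcal N_1=H^6(\mathbb R^9)$. Given $h_0>0$, fix a finite set $\mathcal Y\subset\mathbb X$ containing $0$ with fill distance below $\min\{h_0,1/2\}$. Pick an interior point $z\notin\mathcal Y$. Since $\mathsf k(z,z)>\mathsf k(z,cz)$, there are $\rho,\gamma>0$ such that the cube $W=z+[0,\rho]^9$ lies in $\mathbb X\setminus\mathcal Y$ and

$$\mathsf k(y,y')-\mathsf k(y,cy')\ge\gamma\quad\text{for all }y,y'\in W.$$

For small $q$ with $\rho/(5q)\in\mathbb N$, put

$$Z=z+\big([0,\rho]^8\times[0,5q]\big),\qquad S=Z\cap(z+q\mathbb Z^9),\qquad\mathcal X=\mathcal Y\cup S.$$

In this example, implied constants may depend on everything except $q$.

We first show that the Lagrange functions are large. Fix $g\in C_c^\infty(\mathbb R^9)$ with $g(y)=(y_9-z_9)^4$ on $W$ and $g=0$ on $\mathcal Y$. Then $w=\mathcal Ig$ satisfies $\|w\|_{H^6}\lesssim1$. The slab $Z$ is tiled by cubes of side $5q$. In each cube, $w-g$ vanishes on a tensor grid of $6^9$ points, which determines polynomials of degree at most five. The Bramble–Hilbert lemma, scaled and summed over the cubes, gives

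$$\|\partial_9^4(w-g)\|_{L^2(Z)}\lesssim q^2|w-g|_{H^6(Z)}\lesssim q^2.$$

Since $\partial_9^4g=24$ on $Z$, the trace and interpolation inequalities for Sobolev norms yield, for small $q$,

$$1\lesssim q^{-1/2}\|\partial_9^4w\|_{L^2(Z)}\lesssim\|w\|_{H^5(\mathbb X)}\lesssim\|w\|_{L^2(\mathbb X)}^{1/6}\|w\|_{H^6(\mathbb X)}^{5/6}.$$

Hence, $|w(x)|\gtrsim1$ for some $x\in\mathbb X$. As $|g|\le(5q)^4$ on $S$, there is a subset $J\subset S$ on which the numbers $\ell_j(x)$ have one sign and $\sum_{x_j\in J}|\ell_j(x)|\gtrsim q^{-4}$.

Now use the inputs $\{-1,1\}$ at the nodes in $J$ and $\{0,1\}$ at all others. Then $C_3\lesssim1$, and $\hat g_0(x_j)$ equals $cx_j$ on $J$ and $x_j$ elsewhere. By (5) and $\mathcal I\phi_{x_k}=\phi_{x_k}$,

$$|r_k(x,0)|=\Big|\sum\nolimits_{x_j\in J}\ell_j(x)\big(\mathsf k(x_k,x_j)-\mathsf k(x_k,cx_j)\big)\Big|\gtrsim q^{-4}\quad\text{for all }x_k\in S.$$

For small $q$, at least half of the nodes lie in $S$, so $\|r(x,0)\|\gtrsim\sqrt d\,q^{-4}$.

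On the other hand, nodes with mutual distances at least $q$ satisfy $\|K_{\mathcal X}^{-1}\|_2\lesssim q^{-(2s+1)}$ [8, Section 12.2]. With the spectral norm and fixed $C_1,C_2$, the right-hand side of (6) is thus $O(\sqrt d\,q^{-3})$, and the bound fails as $q\to0$.

## V. CONCLUSION

For vector fields of native-space regularity and small fill distance, the error bound of [7] follows from first-order Taylor expansions and two short lemmas. Koopman invariance of the native space is not needed. The argument gives data-independent constants for the Frobenius norm and shows that two of the five terms in the bound can be omitted.

## APPENDIX A. PROOF OF THEOREM 5

Part I replaces the flow by the Euler maps, and Part II estimates the interpolation error for each of these maps. Implied constants may now also depend on $R$. Take $h_0$ from Lemma 4, fix $\phi=\phi_{x_k}$, and put

$$\delta=\Delta t^2(L_f+\bar G)(L_f+L_G),\qquad\varepsilon=\Delta t^2C_3.$$

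The first row of $\bar U_j$ has norm $\sqrt{d_j}$, so

$$\delta\le\delta\sqrt{d_j}/\sigma_{\min}(\bar U_j)\lesssim\varepsilon. \tag{8}$$

**Part I – Reduction to the Euler maps.** The field $v=f_c+G_cu$ has Lipschitz constant $L=L_f+L_G\bar u$, and $L\Delta t\lesssim1$. Grönwall's inequality gives $\|x(t)-x\|\le te^{Lt}\|v(x)\|$. Hence, the Euler defect $E(x,u)=x^+-x-\Delta t\,v(x)$ satisfies

$$\|E(x,u)\|\le L\int_0^{\Delta t}\|x(t)-x\|\,dt\lesssim\delta(\|x\|+\|u\|). \tag{9}$$

The least-squares solution at $x_j$ differs from $[\tilde g_0(x_j)\ \ \Delta t\,G_c(x_j)]$ by $[E(x_j,u_{j1})\ \cdots\ E(x_j,u_{jd_j})]\,\bar U_j^\dagger$. Resetting the first column of $\hat H_1$ makes that column exact. Thus, (8) and (9) give

$$\|\hat g_i(x_j)-\tilde g_i(x_j)\|\lesssim\varepsilon. \tag{10}$$

Next, let $y=\tilde g_0(x)$ and $T(z)=\phi(y+z)-\phi(y)-\nabla\phi(y)^\top z$. By (4), $|T(z)|\le\frac{D_\phi}2\|z\|^2$. With $z_i=\Delta t\,g_{ci}(x)$, the affine terms cancel in

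$$\Big|\phi(x+\Delta t\,v(x))-\sum_{i=0}^mu_i\phi(\tilde g_i(x))\Big|=\Big|T\Big(\sum_{i=1}^mu_iz_i\Big)-\sum_{i=1}^mu_iT(z_i)\Big|\le\tfrac{D_\phi}2\Delta t^2\bar G^2\big(\|u\|^2+\|u\|\big). \tag{11}$$

**Part II – Kernel interpolation.** Fix $i\in[0:m]$.

*a) Linearization about a translation.* Write $\tilde g_i(x)=x+a+b(x)$, where $a=\Delta t\,v_i(0)$ and $b(x)=\Delta t\,(v_i(x)-v_i(0))$. Define

$$w(x)=\phi(x+a)+\nabla\phi(x+a)^\top b(x).$$

On $\mathbb X$, the norm $\|b(x)\|$ is bounded both by $\Delta t(L_f+L_G)\|x\|$ and by $\Delta t(L_f\bar x+2\bar G)$. Hence,

$$|\phi(\tilde g_i(x))-w(x)|\lesssim\|b(x)\|^2\lesssim\delta\|x\|. \tag{12}$$

By Assumption 2, the entries of $b$ extend from $\mathbb X$ to functions of native norm $\lesssim\Delta t\,N\le R$. Here, the constant $v_i(0)$ is extended by a fixed smooth cutoff equal to one on $\mathbb X$. The functions $\phi(\cdot+a)$ and $\partial_l\phi(\cdot+a)$ are translates of $\Theta$ and $\partial_l\Theta$. Lemma 3 therefore gives $\|w\|_{\mathcal N_s}\lesssim1$.

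*b) Interpolation error.* Let $e_j=w(x_j)-\phi(\hat g_i(x_j))$. Then $\|e\|_\infty\lesssim\varepsilon$ by (8), (10), and (12). Moreover, $e_1=0$ if $i=0$. Decompose

$$\phi\circ\tilde g_i-\mathcal I[\phi\circ\hat g_i]=(\phi\circ\tilde g_i-w)+(w-\mathcal Iw)+\mathcal Ie.$$

We bound the three terms by (12), Lemma 4(i), and Lemma 4(ii), respectively. Since $\Lambda\ge\|\ell_1\|_{\mathcal N_s}\ge\ell_1(0)=1$, this gives

$$\big|\phi(\tilde g_i(x))-\mathcal I[\phi\circ\hat g_i](x)\big|\lesssim\big(h_{\mathcal X}^{s-1/2}+\varepsilon\Lambda\big)\|x\|+\begin{cases}0,&i=0,\\ \varepsilon,&i\ge1.\end{cases} \tag{13}$$

*c) Residual.* By (8) and (9), replacing $x^+$ by $x+\Delta t\,v(x)$ in (5) changes $r_k$ by $\lesssim\varepsilon(\|x\|+\|u\|)$. Applying (11) and (13), with $\sum_{i=0}^m|u_i|\lesssim1$, we obtain

$$|r_k(x,u)|\le Ch_{\mathcal X}^{s-1/2}\|x\|+C\varepsilon\big(\Lambda\|x\|+\|u\|\big)+\tfrac{D_\phi}2\Delta t^2\bar G^2\big(\|u\|+\|u\|^2\big)$$

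for every $k\in[1:d]$, where $C\lesssim1$. This proves (7).

Finally, $\|\Phi\|_{\mathcal N_s}=\sqrt d$, $\tilde u\ge1$, and $1\le\Lambda\lesssim\|K_{\mathcal X}^{-1}\|$ by Lemma 4(ii). Hence, (7) implies $\|r(x,u)\|\le c_x\|x\|+c_u\|u\|+c_{uu}\|u\|^2$ for suitable $C_1,C_2\lesssim1$, and (6) follows. ∎
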